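# Small Deadlock-Free Weak Communicating Automata Are Hard to Learn and to Synthesize

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bollig, Katoen, Kern and Leucker learn bounded, deterministic, deadlock-free weak communicating finite-state machines (CFMs) from message sequence charts. Their time bound is exponential in the size of the target, even for a fixed architecture. We ask whether this can be avoided, given that the target is itself a small solution. The answer is negative, already for two processes, three messages and channel bound two. Every learner whose hypotheses are deadlock-free weak CFMs needs queries of total size $2^{\Omega(N^{1/13})}$ on targets with at most $N$ states. This worst-case bound uses no complexity assumption. Moreover, given a deterministic finite automaton (DFA) with at most $N$ states for the target language, it is NP-hard to tell whether $N$ states suffice for a deadlock-free weak CFM or more than $2^{N^\varepsilon}$ are required, for a fixed $\varepsilon>0$. The same gap is NP-hard for the smallest DFA that separates the languages of two nondeterministic automata.

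**Index Terms**—Communicating automata, message sequence charts, exact learning, separating automata, hardness of approximation.

## I. Introduction

Message sequence charts (MSCs) describe single executions of a distributed system, and communicating finite-state machines [5] describe its implementation. Bollig, Katoen, Kern and Leucker [1] pass from the former to the latter by learning. Their extension of Angluin's algorithm [2] lets a user classify charts and inspect hypotheses. Every hypothesis shown to the user already has the required system properties, such as freedom from deadlock.

One of their classes is markedly more expensive than its deterministic counterpart. Fix the processes, the messages and the channel bound. A deterministic bounded target $\mathcal A$ then has polynomially many configurations, and a DFA for its language is learned in polynomial time [1, Theorem 5]. Now require the hypotheses to be deadlock-free and *weak*, which means that they use no control messages and have a single initial state. The time bound becomes exponential in $|\mathcal A|$ [1, Theorem 8]. The cost arises when the learned DFA is projected to the processes and the projections are determinized.

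In synthesis, such a cost is expected, because some specifications have only large implementations. This explanation does not apply to learning, where the target is a small implementation. We therefore ask:

> *If a small deadlock-free weak CFM for a language exists, can a learner find one, or at least one of subexponential size?*

We show that it cannot, even with two processes, three messages and channel bound two. Our contributions are the following.

1. **Separation.** Given two nondeterministic finite automata (NFAs) with at most $N$ states and disjoint languages, it is NP-hard to tell whether a DFA with $N$ states separates them or more than $2^{N^\varepsilon}$ states are needed (Theorem 1).
2. **Synthesis.** The same gap is NP-hard for the smallest deadlock-free weak CFM equivalent to a given DFA (Theorem 2). Under the Exponential Time Hypothesis, a deterministic learner that outputs such a CFM thus needs time $2^{|\mathcal A|^{\Omega(1)}}$. This holds even if it may test arbitrary DFAs and receives shortest counterexamples (Corollary 1).
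3. **Learning.** If all hypotheses must be deadlock-free weak CFMs, then queries of total size $2^{\Omega(|\mathcal A|^{1/13})}$ are necessary against a suitable truthful teacher (Theorem 3). The learner may be randomized and computationally unbounded, and it may ask the teacher to complete partial scenarios.

So the exponential dependence on $|\mathcal A|$ in [1] is inherent, up to the degree of the polynomial in the exponent, once the machines themselves have to be written down.

*Organization of this paper.* Section II fixes the models. Section III contains the main construction and the result on separation. Section IV transfers it to CFMs, and Section V proves the unconditional bound. Sections VI and VII discuss related work and open questions.

## II. MSCs and Communicating Automata

We write $[k]=\{1,\dots,k\}$, and $\mathit{pref}(L)$ for the set of prefixes of words in $L$. An NFA has one initial state. A DFA is complete unless it is called partial. A DFA *separates* $X_0$ and $X_1$ if it rejects all words of $X_0$ and accepts all words of $X_1$.

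### A. Charts and Machines

We specialize the definitions of [1] to two processes $p,q$ and the messages $0,1,\#$. Each process has actions $!b$ (send $b$ to the other process) and $?b$ (receive $b$ from it). The alphabet $\mathit{Act}$ is the disjoint union of the actions of $p$ and those of $q$.

An *MSC* is given by a word of $p$-actions and a word of $q$-actions, such that each process receives exactly the sequence of messages that the other sends. Events are ordered along each process, and the $i$-th send on a channel precedes the $i$-th receive. This order must be acyclic. Its linear extensions, read as words over $\mathit{Act}$, are the *linearizations* of the MSC.

**Definition 1 (Weak CFM)** A *weak CFM* $\mathcal A=(\mathcal A_p,\mathcal A_q)$ consists of an NFA over the actions of each process. Its size $|\mathcal A|$ is the total number of their states.

The two automata start in their initial states and communicate through two FIFO channels, which are initially empty. A run is *accepting* if it ends in final states with empty channels. The language $L(\mathcal A)\subseteq \mathit{Act}^*$ consists of the words of accepting runs. The CFM is

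- *deterministic* if every local state has at most one transition per action,
- *deadlock-free* if every run can be extended to an accepting run, and
- *universally $B$-bounded* if no channel holds more than $B$ messages during an accepting run.

Let $\mathfrak D$ be the class of deterministic, universally 2-bounded, deadlock-free weak CFMs. It is contained in the class of [1, Theorem 8]. All our targets belong to $\mathfrak D$.

### B. Learners

**Definition 2 (Guided learner)** A *guided learner* asks queries of three kinds about a target $\mathcal A$.

- A *membership query* is a word $u$. The teacher says whether $u\in L(\mathcal A)$.
- A *completion query* is a word $u$. The teacher returns some $v$ with $uv\in L(\mathcal A)$, or says that there is none.
- An *equivalence query* is a deadlock-free weak CFM $\mathcal H$, which may be nondeterministic and unbounded. The teacher confirms that $L(\mathcal H)=L(\mathcal A)$, or returns a word in the symmetric difference.

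The *size* of a query is $|u|+1$ or $|\mathcal H|$, respectively. The *cost* of a dialogue is the total size of its queries. The learner *succeeds* when an equivalence query is confirmed.

Completion queries correspond to line 36 of [1, Table III]. Thus the algorithm behind [1, Theorem 8] is a guided learner. The cost ignores all internal computation and measures only what the user is shown.

## III. Separating Regular Languages

Fix $n\ge1$ and a nonempty set $C\subseteq\{0,1\}^n$. Let $\mathcal C$ be an NFA with $c$ states that accepts, among the words of length $n$, exactly those in $C$. We construct two languages that have a small separator if $C$ misses some word, and only large separators otherwise.

For $s\ge1$ and $w\ge2$, put $s_w=\lfloor s/w\rfloor$. Our size estimates use the following implication, for $a\geq 0$ and $d\in\{1,2\}$:

$$f(s)\le a\,s^{d+2}+\sum_{w=2}^{s}w^d f(s_w)\ \text{ for all } s\ge1\quad\Longrightarrow\quad f(s)\le 3a\,s^{d+2}. \tag{1}$$

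It follows by induction on $s$, since $\sum_{w\ge2}w^{-2}<2/3$.

### A. Tournaments

By induction on $s\ge0$, we define an alphabet $\Sigma_s$, some of whose letters are called *shots*, and a language $K_s(C)\subseteq\Sigma_s^*$. Let $\Sigma_0=K_0(C)=\{\bullet\}$, where $\bullet$ is a shot. For $s\ge1$, let

$$\Sigma_s=\{\mathsf{split},\mathsf{start}\}\cup\{\mathsf{out}_i\mid i\in[2s]\}\cup\{(w,i,a)\mid 2\le w\le2s,\ i\in[w],\ a\in\Sigma_{s_w}\}.$$

The shots are the letters $(w,i,a)$ in which $a$ is a shot. By (1), $|\Sigma_s|=O(s^3)$.

Let $y$ be a word of triples with first component $w$. We write $y|_i$ for the sequence of third components of those triples whose second component is $i$. A *$w$-round* is a word

$$\mathsf{start}\ y\ \mathsf{out}_i\qquad\text{with } i\in[w]\text{ and } y|_i\in K_{s_w}(C).$$

Nothing is required of $y|_{i'}$ for $i'\neq i$.

**Definition 3 (Tournament)** Let $s\ge1$. A *tournament* is a concatenation of letters $\mathsf{split}$ and of rounds. It acts on a list of players, each of whom has a binary name. Initially, there is one player, whose name is empty.

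- The letter $\mathsf{split}$ replaces each player $j$, named $x$, by players $2j-1$ and $2j$, named $x0$ and $x1$.
- A round that ends with $\mathsf{out}_i$ removes player $i$. The others are renumbered in order.

The schedule is fixed. Suppose that $t$ splits have occurred and $w$ players are present. If $w>s$, or if $t=n$ and $w\ge2$, then a $w$-round comes next. Otherwise, a split comes next if $t<n$, and the tournament ends if $t=n$. The one remaining player is the *winner*.

The language $K_s(C)$ consists of the tournaments whose winner has a name in $C$.

There are never more than $2s$ players. By induction, $K_s(C)$ is nonempty and each of its words contains a shot.

**Example 1** Let $n=2$ and $s=1$. The tournament

$$\mathsf{split}\ \ \mathsf{start}\,(2,1,\bullet)\,\mathsf{out}_1\ \ \mathsf{split}\ \ \mathsf{start}\,(2,2,\bullet)\,\mathsf{out}_2$$

first removes the player named $0$ and then the player named $11$. It belongs to $K_1(C)$ if and only if $10\in C$.

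We now define an NFA $\mathcal N_s(\mathcal C)$ for $K_s(C)$. Each transition carries a *hint*, which records the nondeterministic choice that it makes. The hint is $0$ unless stated otherwise.

For $s=0$, take two states and one transition. For $s\ge1$, the automaton guesses and follows the ancestors of the winner. Between rounds, its states are the tuples $(t,w,j,e)$ with $0\le t\le n$ and $1\le j\le w\le2s$. Here $j$ is the player followed. The component $e$ is a state of $\mathcal C$ if $t<n$, and it is a dummy symbol $\top$ if $t=n$.

Where the schedule prescribes a round at $(t,w)$, there are also states $(t,w,j,e,i,r)$, with $i\in[w]\setminus\{j\}$ and $r$ a state of $\mathcal N_{s_w}(\mathcal C)$. The initial state is $(0,1,1,e_0)$, where $e_0$ is initial in $\mathcal C$. The final state is $(n,1,1,\top)$. The transitions are as follows.

1. If a split is due, read $\mathsf{split}$, choose a transition $e\xrightarrow{b}e'$ of $\mathcal C$, and go to $(t+1,2w,2j-1+b,e')$. If $t+1=n$, then $e'$ must be final and is replaced by $\top$. The hint is $(b,e')$, or just $b$ if $\mathcal C$ is a DFA.
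2. If a round is due, read $\mathsf{start}$, choose $i\neq j$, and let $r$ be the initial state of $\mathcal N_{s_w}(\mathcal C)$. The hint is $i$.
3. On $(w,i,a)$, apply an $a$-transition of $\mathcal N_{s_w}(\mathcal C)$ to $r$, and inherit its hint. On $(w,i',a)$ with $i'\ne i$, stay in the same state.
4. On $\mathsf{out}_i$, if $r$ is final, go to $(t,w-1,j',e)$, where $j'$ is the new number of player $j$.

The set of hints is $\Gamma=\{0,\dots,2s\}$ if $\mathcal C$ is a DFA. Otherwise, $\Gamma$ also contains the $2c$ pairs $(b,e')$. A state, a letter and a hint determine at most one successor. Let $\hat K_s(\mathcal C)\subseteq(\Sigma_s\times\Gamma)^*$ be the set of *hinted words* that label accepting runs.

**Lemma 1** *For $s\ge1$, the NFA $\mathcal N_s(\mathcal C)$ accepts $K_s(C)$ and has $O(ncs^4)$ states.*

*Proof:* The automaton enforces the schedule and, by induction, the condition on each round. It also checks that the player it follows is never removed and obtains a name in $C$. Hence it accepts $K_s(C)$.

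Let $T(s)$ be its number of states. There are $O(ncs^3)$ states between rounds or inside rounds with $w>s$, because $s_w=0$ for those rounds. A round with $w\le s$ occurs only when $t=n$, and then $e=\top$. Such rounds contribute at most $\sum_{w=2}^s w^2\,T(s_w)$ states. Now apply (1) with $d=2$. ∎

The state of $\mathcal C$ is discarded before any nontrivial recursion starts. This is why the factor $nc$ is paid only once.

### B. Guarding Shots

A *keeper* is a DFA over $\Sigma_s$, without final states, in which every state *guards* at most one shot. It *stops* a word if that word has a prefix $ya$ such that the state reached on $y$ guards $a$.

**Lemma 2** *Let $s\ge1$ and $C\ne\{0,1\}^n$. Some keeper with $O(ns^3)$ states stops every word of $K_s(C)$.*

*Proof:* Fix $\alpha\in\{0,1\}^n\setminus C$. We use induction, starting at $s=0$ with a single state that guards $\bullet$.

For $s\ge1$, the keeper stores $t$, $w$ and the number $j$ of the player whose name is a prefix of $\alpha$. In each $w$-round, it runs a fresh copy of the keeper for $s_w$ on $y|_j$. Whenever that copy guards $a$, the keeper guards $(w,j,a)$. If player $j$ is removed, or the input violates the schedule, the keeper enters a sink.

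Consider a word of $K_s(C)$. Its winner is not named $\alpha$, so some round removes player $j$. In that round, $y|_j\in K_{s_w}(C)$. The copy stops $y|_j$, and hence the keeper stops the whole word.

The number of states satisfies $f(s)\le O(ns^2)+\sum_{w=2}^s w\,f(s_w)$, again because rounds with $w\le s$ occur only when $t=n$. Apply (1) with $d=1$. ∎

If $C$ misses no word, then even $s$ guards with unlimited memory fail. Consider the following game, which starts from the empty word. In each move, Defender names a set of at most $s$ shots, and Attacker then appends a letter of $\Sigma_s$ outside this set.

**Lemma 3** *Let $C=\{0,1\}^n$. Attacker has a strategy that produces a word of $K_s(C)$ within $\lambda(s)$ moves, where $\lambda(s)=O(ns^3)$ for $s\ge1$.*

*Proof:* For $s=0$, Attacker plays $\bullet$. For $s\ge1$, Attacker follows the schedule. The letters $\mathsf{split}$, $\mathsf{start}$ and $\mathsf{out}_i$ are not shots, so they are always available.

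Inside a $w$-round, Attacker maintains $w$ independent plays of the game for $s_w$. In each move, there is some $i\in[w]$ such that Defender's set contains at most $s_w$ shots of the form $(w,i,\cdot)$. Attacker treats these as Defender's next move in play $i$, obtains the answer $a$ from the strategy for $s_w$, and appends $(w,i,a)$. After at most $w\lambda(s_w)$ moves, some play $i$ has produced a word of $K_{s_w}(C)$. Attacker then appends $\mathsf{out}_i$.

The result is a tournament. It belongs to $K_s(C)$ whoever wins, since $C=\{0,1\}^n$. There are at most $ns$ rounds with $w>s$, and each of them takes three moves. So we may take

$$\lambda(s)= n+3ns+\sum_{w=2}^s\bigl(w\lambda(s_w)+2\bigr),$$

and (1) applies with $d=1$. ∎

### C. From Guards to Memory

Fix $s\ge1$ and identify $\Sigma_s$ with $[k]$. Put $g=\lceil\log_2(2k|\Gamma|)\rceil$ and $\mu=(g+2k)\lambda(s)$. A *block* for the letter $a$ is a word

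$$0^g\ z\ 0^{a-1}1\,0^{k-a}\qquad\text{with } z\in\{0,1\}^k.$$

For $\beta\in\{0,1\}$, it is a *$\beta$-block* if $a$ is not a shot or $z_a=\beta$.

**Definition 4** The language $X_\beta\subseteq\{0,1\}^*$ consists of the words obtained from a word of $K_s(C)$ by replacing each letter with a $\beta$-block for it.

Both languages are nonempty. They are disjoint, because every word of $K_s(C)$ contains a shot. Each shot reveals $\beta$, but only to a reader who has kept the right bit of $z$.

We also need a version of $X_\beta$ that carries the hints on a second track. Fix an injective $g$-bit code $\langle a,\gamma,\beta\rangle$ for $[k]\times\Gamma\times\{0,1\}$. Let $E_\beta$ be the set of pairs $(x,h)$ such that, for some hinted word $(a_1,\gamma_1)\cdots(a_m,\gamma_m)\in\hat K_s(\mathcal C)$,

- $x$ is a concatenation of $\beta$-blocks for $a_1,\dots,a_m$, and
- $h=\langle a_1,\gamma_1,\beta\rangle\,0^{2k}\cdots\langle a_m,\gamma_m,\beta\rangle\,0^{2k}$.

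We read $(x,h)$ as a word over $\{0,1\}^2$. The first components of the pairs in $E_\beta$ form exactly $X_\beta$.

**Lemma 4** *There is a partial DFA $\mathcal G$ over $\{0,1\}^2$ with $O(ncs^{10}|\Gamma|)$ states and disjoint sets of states $F_0,F_1$, such that $E_\beta$ is the set of words leading to $F_\beta$. It can be computed in time polynomial in $n$, $c$ and $s$.*

*Proof:* The automaton stores a state of $\mathcal N_s(\mathcal C)$ and, once it has been read, the value $\beta$ of the first block. In each block, it reads a code $\langle a,\gamma,\beta\rangle$ from the second track. It checks that $\beta$ is unchanged and that both tracks have the prescribed form. It then applies the transition determined by $(a,\gamma)$. The code and the position in the block take $O(k^2|\Gamma|)$ values. The bound follows from Lemma 1 and $k=O(s^3)$. ∎

**Lemma 5**

a) *If $C\ne\{0,1\}^n$, then a DFA with $O(ns^3(g+k))$ states separates $X_0$ and $X_1$.*

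b) *If $C=\{0,1\}^n$, then every DFA with fewer than $2^{s+1}$ states reaches the same state on some $x^0\in X_0$ and some $x^1\in X_1$, both of length at most $\mu$.*

*Proof:* a) The DFA stores the position in the current block and a state of the keeper from Lemma 2. If that state guards $a$, the DFA also stores the bit $z_a$. The last part of the block then identifies its letter. If the letter is $a$, the DFA enters a sink, which is accepting if and only if the stored bit is $1$. In all other cases, it updates the keeper. On a word of $X_\beta$, the keeper eventually stops a shot, and the stored bit is then $\beta$.

b) Let $\delta$ be the transition function. For each state $r$, the map $z\mapsto\delta(r,0^gz)$ is constant on some set $Z_r\subseteq\{0,1\}^k$ with $|Z_r|>2^{k-s-1}$. Therefore at most $s$ coordinates are constant on $Z_r$.

We play the game of Lemma 3 and build $x^0$ and $x^1$ block by block, so that both lead to the same state $r$ after each block. Defender names the shots among the constant coordinates of $Z_r$. Let $a$ be Attacker's answer. If $a$ is a shot, then coordinate $a$ is not constant, and we choose $z^0,z^1\in Z_r$ with $z^0_a=0$ and $z^1_a=1$. Otherwise, we choose any $z^0=z^1\in Z_r$.

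Append the $\beta$-block $0^gz^\beta0^{a-1}10^{k-a}$ to $x^\beta$. The two words again lead to a common state. After at most $\lambda(s)$ moves, Attacker's word lies in $K_s(C)$, and then $x^\beta\in X_\beta$ for both values of $\beta$. ∎

**Theorem 1** *There is an $\varepsilon>0$ for which the following is NP-hard. Given $N$ in unary and two NFAs over $\{0,1\}$ with at most $N$ states and disjoint languages, distinguish between these cases:*

- *some DFA with at most $N$ states separates the languages;*
- *every separating DFA has more than $2^{N^\varepsilon}$ states.*

*Proof:* Let $\varphi$ be a 3-CNF formula with $n\ge2$ variables. We may assume that it has at least one clause, and that no clause is repeated or tautological. Let $\mathcal C$ guess a clause and check that its input falsifies this clause. Then $c=O(n^4)$, and $C$ is the nonempty set of assignments that falsify $\varphi$.

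Take $s=n$. Erasing the second track of $\mathcal G$ gives NFAs for $X_0$ and $X_1$. For a suitable constant $d$, the number $N=n^d$ bounds both their size and the size in Lemma 5a).

If $\varphi$ is satisfiable, then $C\ne\{0,1\}^n$, and $N$ states suffice. Otherwise, Lemma 5b) shows that every separator has at least $2^{n+1}>2^{N^{1/d}}$ states. ∎

## IV. Synthesizing Communicating Finite-State Machines

We now turn $X_0$ and $X_1$ into a protocol. Process $q$ transmits a word $x\in X_\beta$, and process $p$ has to reply with $\beta$. The hints are expressed by the order of the events on $q$. They are therefore visible in the chart, which lets $q$ be deterministic, but they are invisible to $p$.

For $x,h\in\{0,1\}^m$, put $P(x)=\,!\#\,?x_1\cdots\,!\#\,?x_m$. Put $Q_i=\,!x_i\,?\#$ if $h_i=0$, and $Q_i=\,?\#\,!x_i$ if $h_i=1$. Finally, put $Q_{m+1}=\,?\#\,!\#$.

**Definition 5** The MSC $M(x,h,\beta)$ has

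- the $p$-word $P(x)\ !\#\ ?\#\ !\beta$, and
- the $q$-word $Q_1\cdots Q_m\,Q_{m+1}\ ?\beta$.

The language $L_s(\mathcal C)$ consists of all linearizations of the charts $M(x,h,\beta)$ with $\beta\in\{0,1\}$ and $(x,h)\in E_\beta$.

This is an MSC with $4m+6$ events. It can be executed in $m+1$ *exchanges*, followed by the reply $\beta$. Exchange $i$ consists of the $i$-th send of $p$, then $Q_i$, and then the $i$-th receive of $p$. In this section, we write $L$ for $L_s(\mathcal C)$.

**Lemma 6**

a) *If a DFA with $D$ states separates $X_0$ and $X_1$, then $L=L(\mathcal A)$ for some $\mathcal A\in\mathfrak D$ of size $O(D+|\mathcal G|)$. In particular, $L$ is always the language of a member of $\mathfrak D$.*

b) *A DFA for $L$ with $O(|\mathcal G|)$ states can be computed from $\mathcal G$ in polynomial time.*

*Proof:* a) To obtain $\mathcal A_q$, delete the states of $\mathcal G$ from which $F_0\cup F_1$ is unreachable. Replace each transition on $(b,0)$ by a path $!b\,?\#$, and each transition on $(b,1)$ by a path $?\#\,!b$. From each state of $F_\beta$, add a path $?\#\,!\#\,?\beta$ to a new state, which is the only final one. Paths that leave the same state with $?\#$ share their first transition. The result is deterministic and accepts exactly the $q$-words of our charts. Each of its states can reach the final state.

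To obtain $\mathcal A_p$, take for every state $r$ of the separator the transitions

$$r\xrightarrow{!\#}r',\qquad r'\xrightarrow{?b}\delta(r,b)\ \ (b\in\{0,1\}),\qquad r'\xrightarrow{?\#}r''\xrightarrow{!\beta_r}f.$$

Here $r'$ and $r''$ are new, $f$ is the only final state, and $\beta_r=1$ if and only if $r$ is accepting. The separator is correct on $X_0\cup X_1$, so $L\subseteq L(\mathcal A)$.

Consider any run of $\mathcal A$, with word $u$. The actions of $q$ in $u$ form a prefix of the $q$-word of some $M=M(x,h,\beta)$ with $(x,h)\in E_\beta$. Hence $p$ has received a prefix of $x\#$. By the construction of $\mathcal A_p$, its actions form a prefix of the $p$-word of $M$.

Thus $u$ lists a downward closed set of events of $M$ in an admissible order, and it extends to a linearization of $M$. Since $\mathcal A$ is deterministic, the run extends to an accepting one. If the run is already accepting, then $u$ contains all events of $M$. So $\mathcal A$ is deadlock-free and $L(\mathcal A)=L$.

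Let $S_p,R_p,S_q,R_q$ count the sends and receives of the two processes in a run. The local automata ensure $S_p\le R_p+1$ and $S_q\le R_q+1$. Therefore $S_p\le R_p+1\le S_q+1\le R_q+2$, and symmetrically $S_q\le R_p+2$. This gives the channel bound.

Some separator always exists, because $X_0$ and $X_1$ are regular and disjoint.

b) Replace $\mathcal A_p$ by the four-state automaton for $(!\#\,(?0+?1))^*\ !\#\ ?\#\ (!0+!1)$. In an accepting run, $q$ executes the $q$-word of one of our charts. The channels are empty at the end, so $p$ executes the $p$-word of the same chart. The language is therefore still $L$. This CFM is deterministic, and the channel bound above holds for all its runs. Its configuration graph, with a sink added, is the required DFA. ∎

The CFM in part b) is small and weak, but it deadlocks when $p$ gives the wrong reply. One could instead let $q$ attach $\beta$ to its last message as control information, which gives a small deadlock-free CFM that is not weak. We show next that the two requirements together force $p$ to contain a separator. For Section V, we need this for machines that are correct only on short words.

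**Definition 6 (Faithful CFM)** A weak CFM $\mathcal H$ is *$\ell$-faithful* to $L$ if

(i) $L(\mathcal H)$ and $L$ contain the same words of length at most $\ell$, and

(ii) every word of length at most $\ell$ on which $\mathcal H$ has a run lies in $\mathit{pref}(L)$.

A deadlock-free weak CFM with language $L$ is $\ell$-faithful to $L$ for every $\ell$.

**Lemma 7** *Let $C=\{0,1\}^n$. Every deadlock-free weak CFM $\mathcal H$ that is $(4\mu+6)$-faithful to $L$ has at least $2^{s+1}$ states.*

*Proof:* We first establish a progress property.

$(\ast)$ *Let $\rho$ be a run with word in $\mathit{pref}(L)$ in which $p$ has executed at most $2\mu+2$ actions and has not replied. Then $\rho$ has an extension, again with word in $\mathit{pref}(L)$, in which $p$ executes exactly one more action.*

In any word of $\mathit{pref}(L)$ with these actions of $p$, process $p$ has sent at most $\mu+1$ messages. So $q$ has executed at most $2\mu+3$ actions, and the word has length at most $4\mu+5$.

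Extend $\rho$ to an accepting run, one step at a time. By (ii) and induction, the word stays in $\mathit{pref}(L)$ up to and including the next action of $p$. The run cannot accept before that action, by (i), since every word of $L$ contains a reply. This proves $(\ast)$.

Now define a DFA over $\{0,1\}$ whose states are those of $\mathcal H_p$ and a rejecting sink. Its initial state is that of $\mathcal H_p$. Let $\delta(r,b)$ be the end of some fixed path from $r$ labeled $!\#\,?b$, or the sink if there is no such path. A state $r$ is accepting if a path labeled $!\#\,?\#\,!1$ starts there. This DFA has at most $|\mathcal H|$ states.

Let $x\in X_\beta$ have length $m\le\mu$. We show that the DFA accepts $x$ if and only if $\beta=1$. By Lemma 5b), this completes the proof.

Choose $h$ with $(x,h)\in E_\beta$. By (i), $\mathcal H$ accepts the linearizations of $M(x,h,\beta)$. Fix a path of $\mathcal H_q$ from its initial state that is labeled $Q_1\cdots Q_{m+1}$. Let $r_i$ be the state of the DFA after $x_1\cdots x_i$, and put $x_{m+1}=\#$. All runs that we assemble below have length at most $4m+5$, so their words lie in $\mathit{pref}(L)$ by (ii).

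Suppose that $i\le m$ and that $r_i$ is not the sink. Then $\mathcal H_p$ has a path to $r_i$ labeled $P(x_1\cdots x_i)$. Since $\mathcal H$ is weak, this path combines with the fixed path of $\mathcal H_q$ to a run of the first $i$ exchanges. By $(\ast)$, process $p$ has a next action, and the form of $L$ forces it to be $!\#$.

Append just this transition to the run of the first $i$ exchanges, and then let $q$ execute $Q_{i+1}$ along its fixed path. By $(\ast)$ again, $p$ has a next action. It must be a receive, and the first message in the channel is $x_{i+1}$. Hence a path labeled $!\#\,?x_{i+1}$ starts at $r_i$.

By induction, $r_m$ is not the sink, and a path labeled $!\#\,?\#$ starts there. A further application of $(\ast)$ extends it to a path labeled $!\#\,?\#\,!\beta'$ with $\beta'\in\{0,1\}$.

Finally, consider *any* path from $r_m$ with a label of this form. It combines with the fixed path of $\mathcal H_q$ to a run whose $p$-word is $P(x)\,!\#\,?\#\,!\beta'$. The word of this run lies in $\mathit{pref}(L)$, so $x\in X_{\beta'}$, and therefore $\beta'=\beta$. Thus $r_m$ is accepting if and only if $\beta=1$. ∎

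**Theorem 2** *There is an $\varepsilon>0$ for which the following is NP-hard. Given $N$ in unary and a DFA with at most $N$ states whose language is that of a member of $\mathfrak D$, distinguish between these cases:*

- *some member of $\mathfrak D$ with at most $N$ states has this language;*
- *every deadlock-free weak CFM with this language, deterministic or not, has more than $2^{N^\varepsilon}$ states.*

*Proof:* Take $\varphi$, $\mathcal C$ and $s=n$ as in the proof of Theorem 1. Compute the DFA for $L_n(\mathcal C)$ from Lemma 6b), and put $N=n^d$ for a sufficiently large constant $d$. By Lemma 6a), this is a legal input. If $\varphi$ is satisfiable, Lemmas 5a) and 6a) give a member of $\mathfrak D$ with at most $N$ states. Otherwise, Lemma 7 gives the lower bound $2^{n+1}>2^{N^{1/d}}$. ∎

We use the Exponential Time Hypothesis (ETH) [19] in the form that 3-SAT on $n$ variables cannot be decided in time $2^{o(n)}$.

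**Corollary 1** *Consider deterministic algorithms that output a deadlock-free weak CFM for $L(\mathcal A)$, for every $\mathcal A\in\mathfrak D$, in one of two settings.*

a) *The input is a DFA $\mathcal B$ for $L(\mathcal A)$. Put $I=|\mathcal A|+|\mathcal B|$.*

b) *The algorithm asks membership queries, completion queries and equivalence queries with arbitrary DFAs over $\mathit{Act}$. It receives shortest completions and shortest counterexamples. Put $I=|\mathcal A|$.*

*Unless P = NP, no such algorithm runs in time polynomial in $I$. Under ETH, there is an $\eta>0$ such that none runs in time $2^{O(I^\eta)}$.*

*Proof:* Given $\varphi$, construct the DFA and the number $N=n^d$ of Theorem 2. Run the algorithm for as many steps as its time bound allows for $I=2N$. In setting b), answer each query from the DFA, in time polynomial in $N$ and the length of the query.

If $\varphi$ is satisfiable, the algorithm halts within this time. Otherwise, its output has at least $2^{n+1}$ states. For large $n$, such an output cannot be written in polynomial time, nor in time $2^{O(N^\eta)}$ with $\eta<1/d$. So we decide 3-SAT in polynomial time or in time $2^{o(n)}$, respectively. ∎

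## V. Learning Communicating Finite-State Machines

For guided learners, no complexity assumption is needed. The teacher will answer according to a language that has only large implementations. Each of these answers is also true for almost all members of a family of small targets.

Let $s=n$. Let $\mathcal U$ be the one-state DFA that accepts every binary word. For $\alpha\in\{0,1\}^n$, let $\mathcal C_\alpha$ be the DFA with $n+2$ states that accepts every word except $\alpha$. Put

$$L_*=L_n(\mathcal U),\qquad L_\alpha=L_n(\mathcal C_\alpha).$$

All these automata are deterministic. Hence all the languages use the same hint set $\Gamma=\{0,\dots,2n\}$, the same blocks and codes, and the same number $\mu$.

**Lemma 8** *We have $L_\alpha\subseteq L_*$ for all $\alpha$. Every word $u\in L_*$ belongs to $L_\alpha$ for all but at most $|u|$ values of $\alpha$.*

*Proof:* Compare the runs of $\mathcal N_n(\mathcal C_\alpha)$ and $\mathcal N_n(\mathcal U)$ on the same hinted word. They agree except for the components $e$, at the various depths of the recursion. Such a component affects the existence of a transition only at the $n$-th split of a tournament that is being simulated. At that letter, the run of $\mathcal N_n(\mathcal C_\alpha)$ is blocked exactly if the hints of the $n$ splits of this tournament spell $\alpha$.

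Hence $\hat K_n(\mathcal C_\alpha)\subseteq\hat K_n(\mathcal U)$, and each letter of a word in $\hat K_n(\mathcal U)$ excludes at most one $\alpha$. A word $u\in L_*$ arises from a hinted word of length at most $|u|$. It lies in $L_\alpha$ whenever that hinted word lies in $\hat K_n(\mathcal C_\alpha)$. ∎

A lower bound would mean little if it relied on long answers. Call an answer about a target $\mathcal A$ *$\ell$-short* if it is

- a yes or a no,
- a completion or a counterexample of length at most $\ell$, or
- a negative counterexample with a prefix of length at most $\ell$ outside $\mathit{pref}(L(\mathcal A))$.

In the last case, the short prefix already refutes the hypothesis.

**Theorem 3** *There is a polynomial $\ell$ such that, for every $n\ge1$, there are targets $\mathcal A_\alpha\in\mathfrak D$ $(\alpha\in\{0,1\}^n)$ of size $O(n^{13})$, each with a truthful teacher, that have the following property. Run any guided learner, possibly randomized, on a uniformly random $\mathcal A_\alpha$. With probability at least $1/2$, it does not succeed within cost $2^{n-1}/\ell(n)$, and all answers that it receives within this cost are $\ell(n)$-short.*

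*Proof:* By Lemmas 4, 5a) and 6a), there is an $\mathcal A_\alpha\in\mathfrak D$ with language $L_\alpha$. Since $s=n$, $c=n+2$ and $|\Gamma|=2n+1$, its size is $O(n^{13})$. Let $\ell=\ell(n)$ be a polynomial that bounds both $4\mu+6$ and the size of the DFA for $L_*$ from Lemma 6b).

We fix *default answers*, which do not depend on $\alpha$. With Lemma 8, we count the targets for which each of them is false.

- *Membership query $u$.* Answer according to $L_*$. This is false for at most $|u|$ targets.
- *Completion query $u$.* If $u\notin\mathit{pref}(L_*)$, say that there is no completion, which is true for every target. Otherwise, return a shortest $v$ with $uv\in L_*$. Then $|v|\le\ell$, and the answer is false for at most $|u|+\ell$ targets.
- *Equivalence query $\mathcal H$ with $|\mathcal H|<2^{n+1}$.* By Lemma 7, $\mathcal H$ is not $\ell$-faithful to $L_*$. If (i) fails, return a word of length at most $\ell$ on which $L(\mathcal H)$ and $L_*$ differ. It is a counterexample for all but at most $\ell$ targets. Otherwise, $\mathcal H$ has a run on some $u\notin\mathit{pref}(L_*)$ with $|u|\le\ell$. Being deadlock-free, $\mathcal H$ accepts some word $uv$, which we return. It is a negative counterexample for every target.

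Thus the default answer to a query of size $\sigma$ is false for at most $\sigma\ell$ targets. Whenever it is true, it is $\ell$-short. The teacher for $\mathcal A_\alpha$ gives the default answer if that answer is defined and true for $\mathcal A_\alpha$. Otherwise, it gives any true answer.

Fix the random choices of the learner. Consider its dialogue with the default answers, for as long as the cost is at most $2^{n-1}/\ell$. All hypotheses in this dialogue have fewer than $2^{n+1}$ states, so all default answers are defined. Altogether, they are false for at most $2^{n-1}$ targets.

For each of the other targets, the actual dialogue coincides with the default dialogue up to this cost, and no equivalence query is confirmed. These targets make up at least half of the family. Averaging over the random choices proves the theorem. ∎

*A note on the complexity.* Our bounds are in terms of the target size. A hypothesis can postpone acceptance after an early error, so a complete negative counterexample may be much longer than its refuting prefix. If such a counterexample is measured by that prefix, Theorem 3 also excludes a cost that is, at every stage, polynomial in the target size and the longest answer so far. We do not claim this when its full length is counted.

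## VI. Related Work

### Learning and realizability

The class that we study and its exponential upper bound come from [1]. The realization by determinized projections goes back to Alur, Etessami and Yannakakis [3]; see also Lohrey [4]. The time analysis in [1] treats the final synthesis step as free, although its closure test constructs these projections. Our results concern learners that actually produce the machines.

For multiparty session types, Li, Stutz, Wies and Zufferey [6] give specifications whose projections are exponentially large. Li, Stutz and Wies [7] observe that an exponentially large projection can sometimes be replaced by a machine of constant size. Theorem 2 shows that, for DFA specifications of CFMs, it is NP-hard to recognize when an exponential saving is possible.

### Small separators

Finding a smallest DFA consistent with a sample is NP-hard [8]. Pitt and Warmuth [9] exclude approximation within any polynomial of the optimum, and Chalermsook, Laekhanukit and Nanongkai [10] obtain a nearly linear hardness factor in the sample size. Kupferman, Lavee and Sickert [11] treat the separation of two DFAs. In all these problems, a separator of size linear in the input is available, so no gap like that of Theorem 1 can occur.

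For nondeterministic inputs, hardness is known for the size of the smallest equivalent DFA [12], for estimating the size of the subset construction [13], and for filter minimization [14]. Exact determinization inherits its hardness from NFA universality, where even a one-state candidate is hard to check. A proposed separator, in contrast, can be checked in polynomial time. We know of no earlier polynomial-versus-exponential hardness gap for separating two NFAs.

### Sources of the techniques

Atserias and Müller [15] proved a gap of this kind for resolution proofs. Bell [16] extended it to ordered resolution, whose proofs are ordered branching programs that output a falsified clause. From these works we take the idea of following a satisfying assignment through a branching structure of bounded width. A separator outputs only one bit, and the recursive elimination rounds of Section III are what make one bit suffice.

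The division of the budget $s$ among $w$ players resembles the recursion behind the universal trees of Jurdziński and Lazić [17]. The counting in Lemma 5b) is the standard argument for the index problem in one-way communication. Answering according to a concept that has no small representation, while staying consistent with small ones, follows the certificate method of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [18].

## VII. Conclusion

A protocol between two processes with channel bound two can have a small deadlock-free weak implementation that is out of reach. Guided learners need queries of exponential total size in the worst case. Under ETH, deterministic algorithms need exponential time even when they are given a DFA for the protocol. The obstacle is that a process must act on partial information, and it is hard to determine which part of that information it may forget.

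We have not tried to optimize the exponent $1/13$, and the best exponent is open. It is also open whether Theorem 3 holds against a teacher who always returns shortest complete counterexamples, and whether Theorem 1 holds when the small separator has a constant number of states.
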